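\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\epsilon}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}

\title{Online Nuclear Norm Matrix Completion\\ in Polylogarithmic Time per Update}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We show that a nuclear norm regularised matrix completion can be kept up to date at a cost almost independent of the amount of data. Entries are inserted and deleted by an adversary who sees the predictions, and nothing is assumed about rank, incoherence or spectral gaps. We maintain explicit low rank factors with three properties after every update. The residual is certified in spectral norm, the objective is at most the optimum for a $1+\eps$ times larger penalty, and every group of rows and columns, however small, is nearly optimally fitted. The amortised update time is polylogarithmic when $\eps$ and the ratio $\kappa$ of degrees to penalties are fixed, which covers the degree-weighted nuclear norm on every pattern of observations. The dependence on these parameters, roughly $\kappa^{1/\sqrt\eps}$, is necessary for explicit factors, up to logarithmic terms in the exponent. The same technique maintains a $(1+\eps)$-optimal rank-$k$ approximation, in spectral norm, of a matrix with boundedly many nonzeros per row and column, again in polylogarithmic time per entry change.
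\end{abstract}

\maketitle

\section{Introduction}

A recommender system sees a few entries of a matrix $X\in\R^{m\times n}$, whose rows are users and whose columns are items, and has to predict the others. A standard approach is to fit the observed entries by least squares with a nuclear norm penalty \cite{CR,MHT}. The observations do not stay fixed, however. Ratings are added, revised and withdrawn, and new users and items appear.

Dhanjal, Gaudel and Cl\'emen\c{c}on \cite{DGC} asked how to solve such a sequence of problems without starting again each time. They traced the difficulty to a question in linear algebra: how to update a truncated Singular Value Decomposition (SVD) under a perturbation which is sparse but has high rank. Their method recycles old singular vectors in a randomised SVD and is fast in experiments. It still scans all of the data at each step, and the accuracy of the resulting sequence of solutions was left open.

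Here we give worst-case answers to both questions, using a new algorithm. For fixed accuracy and regularisation, a certified solution of the completion problem can be maintained in polylogarithmic amortised time per rating (Theorem~\ref{thm:main}). The same holds for the truncated SVD of a sparse matrix with entries of either sign (Theorem~\ref{thm:svd}). The cost grows exponentially with $1/\sqrt\eps$, where $\eps$ is the accuracy, and no algorithm which stores its factors explicitly can avoid this (Theorem~\ref{thm:lower}). To our knowledge, no subpolynomial update time was previously known for either problem with guarantees of this strength.

Section~\ref{sec:mc} recalls the optimisation problem and specifies what is to be maintained. Section~\ref{sec:online} describes the algorithm and states its guarantees. Section~\ref{sec:limits} gives the lower bound and Section~\ref{sec:concl} concludes. The proofs are in the appendices.

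\section{Matrix Completion}\label{sec:mc}

Let $\omega$ be the set of observed positions, let $P_\omega$ set all other entries to zero, and scale the ratings so that $|X_{ij}|\le1$. We regard $\omega$ as a bipartite graph whose $m+n$ vertices are the rows and columns, and write $d_i$ for the degree of vertex $i$. Given $\lambda>0$ and $\kappa\ge2$, put
\[
\lambda_i=\max(\lambda,\;d_i/\kappa),\qquad
\Lambda=\operatorname{diag}(\lambda_i)=\Lambda_{\rm r}\oplus\Lambda_{\rm c},
\]
where the two blocks correspond to rows and columns. The objective is
\begin{equation}\label{eq:f}
f(Z)=\tfrac12\|P_\omega(X-Z)\|_F^2+\|Z\|_\Lambda,\qquad
\|Z\|_\Lambda=\|\Lambda_{\rm r}^{1/2}Z\Lambda_{\rm c}^{1/2}\|_* .
\end{equation}
This contains the two usual penalties. If all degrees are at most $\kappa\lambda$ then $\|Z\|_\Lambda=\lambda\|Z\|_*$, and $f$ is the objective of Soft Impute \cite{MHT} used in \cite{DGC}. If $\lambda\le1/\kappa$ we obtain the degree-weighted nuclear norm \cite{SS,ZWSP}, with no restriction on $\omega$.

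In practice one stores a matrix $U$ with a row $u_i\in\R^k$ for each vertex, predicts $Z_{ij}=\langle u_i,u_j\rangle$, and minimises
\begin{equation}\label{eq:phi}
\Phi(U)=\frac12\sum_{(i,j)\in\omega}(X_{ij}-\langle u_i,u_j\rangle)^2+\frac12\sum_i\lambda_i\|u_i\|^2 ,
\end{equation}
see \cite{BM,HMLZ}. We always have $f(Z)\le\Phi(U)$, with equality for the best factorisation of $Z$. A stationary point of $\Phi$ minimises $f$ if its rescaled residual has spectral norm at most one \cite{JBAS}.

Earlier online results address different questions. Stochastic gradient descent is analysed in \cite{JKN} for uniformly random entries of an incoherent low rank matrix, starting from a good initial point. The algorithm of \cite{HKS} has near-optimal regret on arbitrary sequences, but takes cubic time per entry and does not track the minimiser of \eqref{eq:f}. Fast dynamic algorithms exist for packing and covering linear programs under monotone updates \cite{BKS}, and their extension to semidefinite programs is raised in \cite{AS}.

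\subsection{Accurate Factors}

We start from $\omega=\emptyset$, and an \emph{update} inserts or deletes one observed entry. A revised rating is two updates, and a new user is a vertex that was isolated until now. Updates may depend on everything the algorithm has done so far.

It would be too weak to ask only for $f(Z)\le(1+\eps)\min f$. When $\min f$ is of order $|\omega|$ this is achieved by occasional restarts, as in \cite{GP}, which simply ignore a constant fraction of the most recent ratings. We ask for more. Call $U$ \emph{$\eps$-accurate} if the following hold.
\begin{enumerate}[(a)]
\item \emph{Certified residual:}
$\|\Lambda_{\rm r}^{-1/2}P_\omega(X-Z)\Lambda_{\rm c}^{-1/2}\|_2\le1+\eps$.
\item \emph{Global optimality:} for every $Z'\in\R^{m\times n}$,
\[
f(Z)\le\tfrac12\|P_\omega(X-Z')\|_F^2+(1+\eps)\|Z'\|_\Lambda .
\]
\item \emph{Optimality for every group:} if $U'$ is obtained from $U$ by appending any number of zero columns and then replacing the rows in a set $S$ arbitrarily, then
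\[
\Phi(U)\le\Phi(U')+\eps\sum_{i\in S}d_i .
\]
\end{enumerate}
Property (b) has no additive error and no slack on the loss. Property (c) holds a small new community to the same error per rating as the whole population. A few updates can destroy any of the three, however large $\omega$ is.

Throughout, $0<\eps\le1/2$, and $N\ge4$ is a known upper bound on $m+n$, the number of updates, $1/\eps$ and the other parameters $\kappa,d,k,\nu,r$ of each statement. We write
\[
\tau=\eps^{-1/2}\log(\eps^{-1}\log N),
\]
which changes by a constant factor if $N$ is replaced by a power of $N$. Time is counted in operations on real numbers. As usual, we allow Gaussian sampling and the exact diagonalisation of small matrices in polynomial time. Sparse vectors and matrices are kept in balanced search trees.

\section{Online Matrix Completion}\label{sec:online}

Algorithm~\ref{alg:main} is a local search in which each move must pay for its running time by lowering a potential. Let $\eta=\eps/20$ and $\mu_i=(1+\eta)\lambda_i$, and let $\Phi_\mu$ be \eqref{eq:phi} with $\mu_i$ in place of $\lambda_i$. The potential is
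\[
\Psi(U)=\Phi_\mu(U)+\theta\sum_{i:\,u_i\ne0}d_i .
\]
A \emph{fold-in} at $i$ replaces $u_i$ either by $0$ or by the minimiser of $\Phi_\mu$ over $u_i$ (a ridge regression), whichever gives the smaller $\Psi$. The small constants $\theta,\delta$, and the direction $x$ and step length $t$ below, are specified in Appendix~\ref{app:main}.

\begin{algorithm}
\caption{Processing one update (initially $U=0$)}\label{alg:main}
\begin{algorithmic}[1]
\REPEAT
\WHILE{a fold-in at some vertex $i$ lowers $\Psi$ by more than $\delta d_i$}
\STATE perform it
\ENDWHILE
\STATE call Algorithm~\ref{alg:monitor} on a bounded degree copy of the rescaled residual \label{step:call}
\IF{it returns a witness}
\STATE convert the witness into a sparse direction $x\in\R^{m+n}$
\STATE replace $U$ by the matrix $U\pm t\,xe_a^T$, $1\le a\le k$, with least $\Phi_\mu$
\ENDIF
\UNTIL{it returns a certificate}
\end{algorithmic}
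\end{algorithm}

The difficulty lies in Step~\ref{step:call}. We must decide whether the residual has a large singular value without reading the residual. If it has one, we need a direction so evenly spread that the gain from following it covers the cost of finding it.

\subsection{Spectrum of a Perturbed Matrix}

Classical SVD updates \cite{ZS,Brand}, and their sparse implementation in \cite{Deng}, perturb the truncated matrix. They lose the discarded part of the spectrum, from which new leading directions can emerge. Linear sketches are easy to update, but their errors scale with the Frobenius norm \cite{CW,SW}. The results of \cite{WZ} concern how much a Frobenius norm approximation has to move. Dynamic matrix inversion gives the largest eigenvalue in time $O(n^{1.407})$ per entry \cite{BNS}, which for sparse matrices is slower than recomputation \cite{MM}.

The closest work is that of Adil and Saranurak \cite{AS}. They maintain the top eigenvector of a positive semidefinite matrix, which may be dense, in polylogarithmic time per nonzero of the update. Their updates must be fixed in advance and must all decrease the matrix. Neither condition is available to us, because the residual moves in both directions and depends on the algorithm's own choices.

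We therefore build a \emph{monitor} for a symmetric matrix $M$, initially zero. It is indexed by a set $V$ of at most $N$ vertices, divided into two \emph{sides}, and its nonzero entries join different sides. A \emph{change} overwrites a pair $M_{ij}=M_{ji}$. The monitor may be called at any moment at which $M$ has at most $d$ nonzeros per row and $\|M\|_2\le\nu$, where $d,\nu\ge2$. It has a rank parameter $r\ge0$. We write $M_B$ for the principal submatrix on $B$.

Let $L=\lfloor\log_2N\rfloor+1$ and $\gamma=\eps/L$. A \emph{record} of level $\ell\in\{0,\dots,L\}$ is a set $S_\ell$ of fewer than $2^\ell$ vertices and a list of vectors $\cV_\ell$ such that, at the time of its creation,
\begin{equation}\label{eq:record}
x^TMx\le z_\ell\|x\|^2\quad\text{whenever $x$ vanishes on $S_\ell$ and $x\perp\cV_\ell$},
\end{equation}
where $z_\ell=1+4\eps+(L-\ell)\gamma$. The record of level $L$ is permanently $(V,\emptyset)$. The others start as $(\emptyset,\emptyset)$, and one of level $\ell$ \emph{expires} $2^\ell$ changes after its creation.

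A record is derived from the one above it by examining a neighbourhood of the set $S$ of vertices that the latter no longer covers. Let $a=\sqrt{\eps/5}$, let $J=O(\tau)$ be the least integer with $(\pi/2)^2(1+a)^{-2(J-1)}\le\gamma$, and put
\begin{equation}\label{eq:angles}
\alpha_j=\tfrac{\pi}{2}(1+a)^{-j}\quad(0\le j<J),\qquad \alpha_J=\alpha_{J+1}=0 .
\end{equation}
For $j\le J$, \emph{layer} $j$ consists of the vertices at distance $j$ from $S$ in the graph of $M$. Layer $J+1$ contains the rest. The diagonal matrices $\phi$ and $\chi$ equal $\sin\alpha_j$ and $\cos\alpha_j$ on layer $j$.

Algorithm~\ref{alg:monitor} gives the pseudo-code. Its subroutine \textsc{Peel} (Lemma~\ref{lem:peel}) is based on the randomised power scheme of \cite{HMT}. It returns either a small set whose removal leaves no large eigenvalue, or an evenly spread vector with a large Rayleigh quotient.

\begin{algorithm}
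\caption{One call of the monitor}\label{alg:monitor}
\begin{algorithmic}[1]
\STATE discard every expired record, and all records below it
\FOR{each missing level $\ell$, from the highest down to $0$}
\STATE $S\leftarrow S_{\ell+1}\cup\{\text{endpoints of changes since record $\ell+1$ was created}\}$
\STATE $B\leftarrow$ the union of layers $0,\dots,J$ around $S$
\FOR{$t=0,\dots,r$}
\STATE run \textsc{Peel} with budget $2^\ell$ on $M_B-\nu\sum_{t'<t}y_{t'}y_{t'}^T$
\STATE if it returns a set, call it $S_\ell$ and leave this loop; otherwise call its output $y_t$
\ENDFOR
\STATE if no set was returned, \textbf{return} the witness $y_0,\dots,y_r$ of size $2^\ell$
\STATE $\cV_\ell\leftarrow\chi\cV_{\ell+1}\cup\{\text{restrictions of each $y_t$ found to one side of one layer}\}$
\ENDFOR
\RETURN the certificate $\cV_0$
\end{algorithmic}
\end{algorithm}

The old and new bounds are joined by the IMS localisation formula from the theory of Schr\"odinger operators \cite{CFKS}. The geometric decay in \eqref{eq:angles} is the essential choice. It makes the main localisation error proportional to $\|\phi x\|^2$, so that the freshly computed bound absorbs it. Only the tail $\gamma$ accumulates over the levels, and a radius of order $\log\log N$ is enough.

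Several other ingredients are borrowed. Rebuilding on a binary schedule goes back to \cite{BS}, and is combined with local exploration in expander pruning \cite{NSW}. Gaussian estimates of a trace potential are used for semidefinite programming in \cite{AK}. Large degrees are removed by the zig-zag product \cite{RVW}. Averaging over the $k$ columns of $U$ to find a descent step adapts an argument of \cite{MMMO}.

\subsection{Analysis}

We first state the guarantee for the monitor.

\begin{theorem}\label{thm:monitor}
Let $\eps\le1/5$ and let $c$ be any constant. There is $\Gamma=(\nu(r+1))^{O(1)}d^{O(\tau)}$ such that each call of Algorithm~\ref{alg:monitor} succeeds with probability at least $1-N^{-c}$ given the past. As long as all calls succeed, each returns one of the following.
\begin{enumerate}[(i)]
\item A \emph{certificate}: a list $\cV$ of at most $2r(J+1)L$ vectors, each supported on one side, with $x^TMx\le(1+5\eps)\|x\|^2$ for all $x\perp\cV$.
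\item A \emph{witness of size $s$}, where $s\ge1$ is at most the number of changes so far: unit vectors $y_0,\dots,y_r$, each with at most $\Gamma s$ nonzeros, such that
\[
\|y_t\|_\infty^2\le\Gamma/s,\qquad
y_t^TMy_t\ge1+\eps+\nu\sum_{t'<t}\langle y_t,y_{t'}\rangle^2 .
\]
\end{enumerate}
The list $\cV$ is edited in place, and the total time is at most $\Gamma$ times the sum of the number of changes, the number of calls and the sizes of all witnesses.
\end{theorem}

An expensive call therefore produces a widely spread witness, which takes many changes to destroy. This leads to an SVD update with a spectral norm guarantee of the kind known for static algorithms \cite{HMT,MM}.

\begin{theorem}\label{thm:svd}
Let $A\in\R^{m\times n}$ start at zero and undergo arbitrary, adaptively chosen changes of single entries. Suppose that it always has at most $d$ nonzeros in each row and column, where $d\ge2$, with absolute values in $[1/N,1]$. With probability at least $1-1/N$, one can maintain a matrix $Q$ with at most $k$ orthonormal columns, and numbers $\hat\sigma_1,\dots,\hat\sigma_k$, such that at all times
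\[
\|A-QQ^TA\|_2\le(1+\eps)\,\sigma_{k+1}(A),\qquad
|\hat\sigma_i^2-\sigma_i(A)^2|\le\eps\,\sigma_{k+1}(A)^2 ,
\]
in amortised time $k^{O(1)}d^{O(\tau)}$ per change. Any row of $Q$ can be read in time $(kd\log N/\eps)^{O(1)}$.
\end{theorem}

The bound on the degrees can be dropped if the matrix is normalised.

\begin{corollary}\label{cor:graph}
For an arbitrary pattern $\omega$, the $k$ largest singular values of the matrix with entries $X_{ij}/\sqrt{d_id_j}$ on $\omega$ and zeros elsewhere can be maintained to additive error $\eps$, with probability at least $1-1/N$, in amortised time $k^{O(1)}\eps^{-O(\tau)}$. The same is true of the $k$ largest eigenvalues of the normalised adjacency matrix of any graph undergoing edge insertions and deletions.
\end{corollary}

We now come to the main result.

\begin{theorem}\label{thm:main}
Let $k=\lceil320\kappa^2/\eps\rceil$. For every adaptively chosen sequence of updates, with probability at least $1-1/N$, Algorithm~\ref{alg:main} holds an $\eps$-accurate $U\in\R^{(m+n)\times k}$ after each update, and takes amortised time
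\[
(\kappa/\eps)^{O(\tau)}=(\eps^{-1}\log N)^{O(\log(\kappa/\eps)/\sqrt\eps)}
\]
per update.
\end{theorem}

The rank $k$, and with it the time to make a prediction, does not depend on the size of the matrix. For fixed $\eps$ and $\kappa$ the update time is polylogarithmic. This applies to the weighted penalty on every pattern, and to the plain penalty on patterns of bounded degree. For the plain penalty with $\lambda\ge1$ and polylogarithmic degrees, the time is $\exp(O((\log\log N)^2))$. By comparison, one iteration of Soft Impute, warm started or not, costs at least $|\omega|$.

\section{Computational Limits}\label{sec:limits}

One might hope for an update time polynomial in $\kappa$ and $1/\eps$. The next result rules this out for explicit factors of any rank, even if computation is free.

\begin{theorem}\label{thm:lower}
Let $g=\lfloor1/(7\sqrt\eps)\rfloor\ge3$, and let $b$ be an integer with $2\le b\le\kappa^2$. There are $\lambda>0$ and a fixed sequence of at most $4b^{5g}$ updates on at most $2b^{5g}$ vertices, with all ratings equal to $1$ and all degrees at most $\kappa\lambda$, with the following property. Any algorithm whose factors satisfy \textup{(b)} after each update rewrites, on average, at least $b^{g-2}/8$ rows of $U$ per update.
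\end{theorem}

Taking $b=\lfloor\kappa^2\rfloor$ gives $\kappa^{\Omega(1/\sqrt\eps)}$. The exponent in Theorem~\ref{thm:main} is thus optimal up to factors polynomial in $\log(1/\eps)$ and $\log\log N$.

The theorem also separates the two penalties. If $\eps$ is fixed and $b$ grows, the bound is a positive power of the size of the instance. So when degrees are unrestricted, explicit factors for the plain nuclear norm need polynomial time per update, whereas those for the weighted norm with fixed $\kappa$ need only polylogarithmic time. This is a computational counterpart to the statistical argument for weighting in \cite{SS}.

\section{Conclusions}\label{sec:concl}

Nuclear norm regularised completion, and the truncated SVD of a sparse matrix, can both be maintained under arbitrary entry updates at polylogarithmic cost for fixed parameters. The reason is that a spectral norm bound can be repaired by exploring only a short distance around recent changes, on each of logarithmically many time scales.

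These are results about complexity. The constants are large, we report no experiments, and we have not analysed the heuristic of \cite{DGC} itself. It remains open whether the time bounds can be made to hold for each individual update, and whether $\log\log N$ can be removed from $\tau$. Theorem~\ref{thm:lower} also leaves room for faster algorithms that represent the solution implicitly.

\appendix

\section{Proof of Theorem \ref{thm:monitor}}

We begin with the block form of the IMS formula.

\begin{lemma}\label{lem:ims}
Let the symmetric matrix $H$ be block tridiagonal with respect to an orthogonal decomposition $\cL_0\oplus\cL_1\oplus\cdots$. Let $\phi$ and $\chi$ act on $\cL_j$ as multiplication by $\sin\alpha_j$ and $\cos\alpha_j$. Suppose that $x=\sum_jx_j$, with $x_j\in\cL_j$, satisfies $|x_j^THx_{j+1}|\le\beta\|x_j\|\|x_{j+1}\|$ whenever $\alpha_j\ne\alpha_{j+1}$. Then $\|\phi x\|^2+\|\chi x\|^2=\|x\|^2$ and
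\[
x^THx\le(\phi x)^TH\phi x+(\chi x)^TH\chi x
+\frac\beta2\sum_j(\alpha_j-\alpha_{j+1})^2(\|x_j\|^2+\|x_{j+1}\|^2).
\]
\end{lemma}

\begin{proof}
Expanding in blocks, the left side minus the first two terms on the right equals $2\sum_j(1-\cos(\alpha_j-\alpha_{j+1}))\,x_j^THx_{j+1}$. Now use $2(1-\cos\alpha)\le\alpha^2$.
\end{proof}

Next we construct the subroutine \textsc{Peel}.

\begin{lemma}\label{lem:peel}
Let $H$ be symmetric of order at most $N$, with $\|H\|_2\le\nu'$ and $2\le\nu'\le N^{O(1)}$. Let $\eps\le1/5$, and let $s\ge1$ be a budget. There is $\Gamma'=(\nu'\log N/\eps)^{O(1)}$ such that, with $\Gamma'$ vector operations and products with $H$, one can find either
\begin{enumerate}[(i)]
\item a set of fewer than $s$ indices such that $x^THx\le(1+3\eps)\|x\|^2$ for all $x$ vanishing on it, or
\item a unit vector $y$ with $y^THy\ge1+\eps$ and $\|y\|_\infty^2\le\Gamma'/s$.
\end{enumerate}
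The failure probability is at most any prescribed inverse power of $N$.
\end{lemma}

\begin{proof}
Put $z=1+3\eps$ and
\[
q=\lceil\nu'\ln(4N)/\eps\rceil,\qquad \zeta=\Big(\frac{\eps}{4\nu'}\Big)^2,\qquad
h=1+\lceil(3/\zeta)\ln(3N4^q)\rceil .
\]
We keep a set $C$ of remaining indices, initially all of them, and proceed in rounds. In each round let $P=(H_C+\nu'I)/(z+\nu')$, so that $0\preceq P\preceq2I$. Compute $Y=P^q\Omega$, where $\Omega$ has $p=O(\log N)$ columns of fresh $\mathcal N(0,1/p)$ entries. By the $\chi^2$ tail bound we may assume that, in each of the first $h+1$ rounds, $\|\Omega\|_F^2\le2N$ and every row $Y_i$ satisfies
\[
\tfrac12(P^{2q})_{ii}\le\|Y_i\|^2\le\tfrac32(P^{2q})_{ii}.
\]
Call $i$ \emph{heavy} if $\|Y_i\|^2>h\|Y\|_F^2/s$. Fewer than $s/h$ indices are heavy. We take the first of three cases that applies.

\emph{Case 1: $\|Y\|_F^2\le1/2$.} Then $\tr P^{2q}\le1$, so $H_C\preceq zI$. Return the complement of $C$.

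\emph{Case 2: the heavy rows carry more than a fraction $\zeta$ of $\|Y\|_F^2$.} Remove them, leaving $C'$, and begin a new round. Jensen's inequality gives $(w^TPw)^{2q}\le w^TP^{2q}w$ for unit vectors $w$. Summing over an orthonormal eigenbasis of $P_{C'}$,
\[
\tr\,(P_{C'})^{2q}\le\sum_{i\in C'}(P^{2q})_{ii}\le(1-\zeta/3)\tr P^{2q}.
\]
The trace starts at no more than $N4^q$, and exceeds $1/3$ whenever Case 1 does not apply. So Case 2 occurs at most $h$ times, and fewer than $s$ indices are ever removed.

\emph{Case 3: otherwise.} The numbers $m_j=\tr(\Omega^TP^j\Omega)$ are the moments of a positive measure on $[0,2]$, and $m_{2q}=\|Y\|_F^2$. By the power mean inequality,
\[
\frac{m_{2q+1}}{m_{2q}}\ge\Big(\frac{m_{2q}}{m_0}\Big)^{1/(2q)}\ge(4N)^{-1/(2q)}\ge1-\frac{\eps}{2\nu'} .
\]
Since $z\le\nu'$, it follows that $\tr(Y^TH_CY)\ge(1+2\eps)\|Y\|_F^2$. Set the heavy rows of $Y$ to zero. This changes the trace by at most $2\nu'\sqrt\zeta\|Y\|_F^2=\eps\|Y\|_F^2/2$, so some column $y$ of the new matrix satisfies
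\[
y^THy-(1+\eps)\|y\|^2\ge\eps\|Y\|_F^2/(2p).
\]
The left side is at most $\nu'\|y\|^2$, while $\|y\|_\infty^2\le h\|Y\|_F^2/s$. Hence $\|y\|_\infty^2\le2p\nu'h\|y\|^2/(\eps s)$, and we return $y/\|y\|$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:monitor}]
A call uses Lemma~\ref{lem:peel} at most $L(r+1)$ times, with $\nu'=(r+1)\nu$ and fresh randomness. It succeeds if all of these do.

\emph{Correctness.} We check that a new record satisfies \eqref{eq:record}. Let $\cW$ be the space of vectors supported on $B\setminus S_\ell$ and orthogonal to the restrictions of the $y_t$ added to the list. Every $w\in\cW$ is orthogonal to the $y_t$ themselves, so $w^TMw\le(1+3\eps)\|w\|^2$ by Lemma~\ref{lem:peel}. Reversing the sign of $w$ on one side preserves $\cW$ and negates $w^TMw$. Hence the compression of $M$ to $\cW$ has norm at most $1+3\eps\le2$.

Let $x$ vanish on $S_\ell$ and be orthogonal to $\cV_\ell$. Its restrictions $x_0,\dots,x_J$ to the layers lie in $\cW$, and so does $\phi x$. The vector $\chi x$ vanishes on $S$ and is orthogonal to $\cV_{\ell+1}$. No entry of $M_{V\setminus S}$ has changed since record $\ell+1$ was created. Therefore
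\[
(\phi x)^TM\phi x\le(1+3\eps)\|\phi x\|^2,\qquad
(\chi x)^TM\chi x\le z_{\ell+1}\|\chi x\|^2 .
\]
The matrix $M$ is block tridiagonal with respect to the layers, so Lemma~\ref{lem:ims} applies with $\beta=2$. For $j\le J-2$ we have $\alpha_j-\alpha_{j+1}=a\alpha_{j+1}\le a\alpha_j$. Also $(\alpha_{J-1}-\alpha_J)^2\le\gamma$ and $\alpha_j\le\frac\pi2\sin\alpha_j$. The last term in the lemma is thus at most
\[
2a^2\sum_j\alpha_j^2\|x_j\|^2+\gamma\|x\|^2\le\eps\|\phi x\|^2+\gamma\|x\|^2 .
\]
Altogether
\[
x^TMx\le(1+4\eps)\|\phi x\|^2+z_{\ell+1}\|\chi x\|^2+\gamma\|x\|^2\le z_\ell\|x\|^2 .
\]

An unexpired record of level $0$ refers to the current matrix, and has $S_0=\emptyset$ and $z_0=1+5\eps$. Each level adds at most $2r(J+1)$ vectors to the list. This proves (i). The inequalities in (ii) come directly from Lemma~\ref{lem:peel}, and level $\ell$ cannot be missing before $2^\ell$ changes have been made.

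\emph{Cost.} At level $\ell$ we have $|S|\le6\cdot2^\ell$, so $|B|\le12\cdot2^\ell\min(N,d^J)$. This bounds the support of a witness. Since $\chi$ is the identity outside $B$, passing from $\cV_{\ell+1}$ to $\cV_\ell$ only edits coordinates in $B$. We save the old values, and restore them when the record is discarded. An attempt at level $\ell$, including this restoration, therefore takes time at most $\Gamma_02^\ell$, where
\begin{equation}\label{eq:gamma}
\Gamma_0=(\nu(r+1)d\log N/\eps)^{O(1)}\min(N,d^J).
\end{equation}

An attempt that ends with a witness is charged to the size of that witness. Any other attempt replaces a record which was discarded because some level $j\ge\ell$ expired. In $T$ changes, level $j$ expires at most $T/2^j$ times. So there are at most $2T/2^\ell$ such attempts at level $\ell$, and their cost over all levels is at most $2L\Gamma_0T$. We may take $\Gamma=O(L\Gamma_0)$. This has the stated form, because $J=O(\tau)$ and $\log N/\eps\le d^{O(\tau)}$.
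\end{proof}

Note from \eqref{eq:gamma} that also $\Gamma=N^{O(1)}$, and that the choice of $c$ affects $\Gamma$ only by a constant factor. In the applications below, the number of calls up to the first failure is polynomial in $N$ and $\Gamma$. For $c$ large enough, all calls therefore succeed with probability at least $1-1/N$, and we assume from now on that they do.

\section{Proof of Theorem \ref{thm:svd}}

We take $\eps\le1/5$ and prove the theorem with $O(\eps)$ in place of $\eps$. The first lemma turns a certificate into an approximation of rank $k$.

\begin{lemma}\label{lem:krylov}
Let $H=AA^T$, and let $\cU$ be a subspace such that $\|A^Tx\|\le t\|x\|$ for all $x\perp\cU$. Put $q=\lceil2/\sqrt\eps\rceil$ and $\cK_j=\cU+H\cU+\dots+H^j\cU$. Let $\cL_0=\cU$, let $\cL_j=\cK_j\cap\cK_{j-1}^\perp$ for $1\le j\le q$, and let $\cL_{q+1}=\cK_q^\perp$. Define $\phi$ as in Lemma~\ref{lem:ims}, with $\alpha_0=\pi/2$ and $\alpha_j=\pi(q+1-j)/(2q)$ for $j\ge1$. Let $(\vartheta_i,w_i)$ be the eigenpairs of the compression of $H$ to $\cK_q$, in decreasing order and padded with zeros. Then
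\[
\|A^Tx\|^2\le\big(\max(\vartheta_i,t^2)+\eps t^2\big)\|x\|^2
\quad\text{for all }x\perp\phi w_1,\dots,\phi w_{i-1}.
\]
\end{lemma}

\begin{proof}
Since $H\cK_j\subseteq\cK_{j+1}$, the matrix $H$ is block tridiagonal. Its compression to $\cU^\perp$ has norm at most $t^2$, and $\alpha_0=\alpha_1$, so Lemma~\ref{lem:ims} applies with $\beta=t^2$. The last term there is at most $t^2(\pi/(2q))^2\|x\|^2\le\eps t^2\|x\|^2$. The vector $\phi x$ lies in $\cK_q$ and is orthogonal to $w_1,\dots,w_{i-1}$, so $(\phi x)^TH\phi x\le\vartheta_i\|\phi x\|^2$. Finally $\chi x\perp\cU$, so $(\chi x)^TH\chi x\le t^2\|\chi x\|^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:svd}]
Put $k_1=2d^2(k+1)$ and $k_2=k+k_1$. Consider the thresholds $z=(1+\eps)^j/(2N)$, $j\ge0$, up to the first that exceeds $d$. For each $z$, call an entry \emph{large} if $|A_{ij}|>z$, and let $A_z$ be $A$ with its large entries set to zero. We run one monitor per threshold, with
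\[
M=\frac1z\begin{pmatrix}0&A_z\\A_z^T&0\end{pmatrix},\qquad \nu=d,\qquad r+1=\lceil12k_2d^2/\eps^2\rceil .
\]
After each change, and for each $z$, we either establish that $\sigma_{k+1}(A)\ge z$, or find a subspace $\cU$ as in Lemma~\ref{lem:krylov} with $t=(1+5\eps)z$. We take the first of three cases that applies.

\emph{Case 1: there are at least $k_1$ large entries.} Pick one, say $(i,j)$, and exclude all entries $(i',j')$ with $A_{i'j}\ne0$ or $A_{ij'}\ne0$. This excludes at most $2d^2$ nonzeros, so we can pick $k+1$ times. The chosen entries form a diagonal submatrix, and so $\sigma_{k+1}(A)>z$.

\emph{Case 2: a witness of size $s$ was returned at most $\eps s/(8\Gamma)$ changes ago.} Each change moves $y_t^TMy_t$ by at most $4\Gamma/s$. Thus $D=\frac1{r+1}\sum_ty_ty_t^T$ still satisfies $\tr(MD)\ge1+\eps/2$. The witness inequality and $\|M\|_2\le\nu$ give $\sum_{t'<t}\langle y_t,y_{t'}\rangle^2\le1$, whence $\|D\|_F^2\le3/(r+1)$.

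Let $\sigma=\sigma_{k_2+1}(A_z)/z$. Then $M\preceq\sigma I+d\,\Pi$ for an orthogonal projector $\Pi$ of rank at most $k_2$, so
\[
1+\eps/2\le\sigma+d\sqrt{3k_2/(r+1)}\le\sigma+\eps/2 .
\]
As $A-A_z$ has rank less than $k_1$, we obtain $\sigma_{k+1}(A)\ge\sigma_{k_2+1}(A_z)\ge z$.

\emph{Case 3: otherwise.} Call the monitor. A witness puts us in Case 2. A certificate consists of lists $\cV_{\rm r}\subset\R^m$ and $\cV_{\rm c}\subset\R^n$ such that $x^TA_zy\le(1+5\eps)z$ for all unit vectors $x\perp\cV_{\rm r}$ and $y\perp\cV_{\rm c}$. Let $\cU$ be spanned by $\cV_{\rm r}$, by $A\cV_{\rm c}$, and by the coordinate vectors of the rows containing large entries. If $x\perp\cU$ then $A^Tx=A_z^Tx$, and this vector is orthogonal to $\cV_{\rm c}$. Taking $y$ parallel to it gives $\|A^Tx\|\le(1+5\eps)z\|x\|$.

\emph{Output.} If $A$ has fewer than $k_1$ nonzeros, we compute its SVD directly. Otherwise the smallest threshold is in Case 1, and the largest exceeds $\|A\|_2$ and so provides a subspace. Take the least $z$ that provides one. The preceding threshold shows that
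\[
t=(1+5\eps)z\le(1+7\eps)\,\sigma_{k+1}(A).
\]
Let $Q$ be an orthonormal basis for the span of $\phi w_1,\dots,\phi w_k$, and let $\hat\sigma_i^2=\max(\vartheta_i,t^2)$. Interlacing gives $\vartheta_i\le\sigma_i(A)^2$, and with it the upper bound on $\hat\sigma_i$. Lemma~\ref{lem:krylov} with $i=k+1$ bounds $\|A-QQ^TA\|_2$. The same lemma and the Courant--Fischer theorem give $\sigma_i(A)^2\le\hat\sigma_i^2+\eps t^2$.

\emph{Cost.} After a witness of size $s$, more than $\eps s/(8\Gamma)$ changes pass before the next call. The last witness has size at most the number $T$ of changes. So the sizes sum to $O(\Gamma T/\eps)$, and each monitor takes total time $O(\Gamma^2T/\eps)$.

For each vector in a monitor's list we also store its first $2q+3$ alternating products with $A$ and $A^T$, and the inner products between all of these vectors. Editing one coordinate of a listed vector, or one entry of $A$, affects only coordinates within distance $2q+3$ of the edit. It therefore costs $d^{O(q)}$ times a polynomial in the length of the list and $\log N$. The products of the fewer than $k_1$ coordinate vectors in Case 3 are recomputed when needed, at a similar cost.

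The inner products determine orthonormal bases of $\cL_0,\dots,\cL_q$, the pairs $(\vartheta_i,w_i)$ and the matrix $Q$, all as linear combinations of stored vectors. Computing the coefficients, or reading a row of $Q$, takes time $(kd\log N/\eps)^{O(1)}$. There are $O(\log N/\eps)$ thresholds and $q=O(\tau)$, which gives the result.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

\subsection{Reducing the Degrees}

Strongly explicit expanders of constant degree exist on every sufficiently large number of vertices \cite{Alon,Gol}. Taking powers of their walk matrices gives the following fact. For every integer $c\ge1$ and every $0<\xi\le1/2$, there is a symmetric stochastic $c\times c$ matrix $W_c$ with $\xi^{-O(1)}$ nonzeros per row and $\|W_c-\mathbf 1\mathbf 1^T/c\|_2\le\xi$, computable in time $c(\xi^{-1}\log2c)^{O(1)}$. For bounded $c$ one can take $\mathbf 1\mathbf 1^T/c$ itself.

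Give vertex $i$ a set of $c_i$ \emph{slots}, where $d_i\le c_i\le(1+\eta)d_i$. Each pair $(i,j)\in\omega$ occupies a slot of its own at $i$ and another at $j$. Given numbers $e_{ij}$, $(i,j)\in\omega$, with $|e_{ij}|\le\beta$, let $E$ be the symmetric matrix on the slots which has the entry $e_{ij}$ between these two slots. Let $W=\bigoplus_iW_{c_i}$. Let $K$ have, for each non-isolated vertex $i$, a column equal to $c_i^{-1/2}$ on the slots of $i$ and zero elsewhere. Define
\[
M=WEW,\qquad \hat M=K^TEK,\qquad\text{so that}\quad \hat M_{ij}=e_{ij}/\sqrt{c_ic_j}.
\]

\begin{lemma}\label{lem:lift}
The matrix $M$ has $\xi^{-O(1)}$ nonzeros per row, all joining row slots to column slots. Moreover $K^TK=I$, both $M$ and $\hat M$ have norm at most $\beta$, and
\[
\|M-K\hat MK^T\|_2\le2\xi\beta .
\]
An update of $\omega$, or a change of one $e_{ij}$, causes $\eta^{-1}\xi^{-O(1)}$ amortised changes of $M$, computable in amortised time $\eta^{-1}(\log N/\xi)^{O(1)}$. This remains true if all $e_{ij}$ at $i$ are redefined whenever $c_i$ changes.
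\end{lemma}

\begin{proof}
Each row of $E$ has at most one nonzero, so $\|E\|_2\le\beta$. The norm bounds follow from $\|W\|_2\le1$ and $\|W-KK^T\|_2\le\xi$. One entry of $E$ affects $\xi^{-O(1)}$ entries of $M$.

When the condition on $c_i$ fails, reset $c_i=\lfloor(1+\eta/2)d_i\rfloor$ and rebuild everything that involves the slots of $i$. If this is done at degree $d'$, then more than $\eta d'/4$ updates at $i$ occur before the next reset, and that reset involves $O(d'+1)$ slots. At most $2N^2$ slot names are ever needed.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:graph}]
Take $e_{ij}=X_{ij}$ and $\xi=\eta$. The singular values of the off-diagonal block of $\hat M$ are within a factor $1+\eta$ of the required ones, which are at most $1$. Those of the off-diagonal block of $M$ differ from them by at most $2\eta$. Apply Theorem~\ref{thm:svd}, with accuracy $\eta$, to the latter block. To do so, first drop its entries below a sufficiently small inverse power of $N$, which perturbs it by at most $\eta$ in norm.

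For a graph, let $X$ be its unsigned vertex--edge incidence matrix, observed at its nonzeros. The eigenvalues of the normalised adjacency matrix are then $2\sigma_i^2-1$, and we rescale $\eps$.
\end{proof}

\subsection{Accuracy}

Let $R$ be the symmetric matrix of order $m+n$ with $R_{ij}=X_{ij}-\langle u_i,u_j\rangle$ on the edges and zeros elsewhere. Algorithm~\ref{alg:main} uses Lemma~\ref{lem:lift} with
\[
\xi=\frac{\eta}{16\kappa^2},\qquad
\hat\lambda_i=(1+\eta)\max(\lambda,c_i/\kappa),\qquad
e_{ij}=R_{ij}\Big(\frac{c_ic_j}{\hat\lambda_i\hat\lambda_j}\Big)^{1/2}.
\]
Thus $\hat M_{ij}=R_{ij}/(\hat\lambda_i\hat\lambda_j)^{1/2}$, and
\begin{equation}\label{eq:weights}
\mu_i\le\hat\lambda_i\le(1+\eta)^2\lambda_i,\qquad d_i\le c_i\le\kappa\hat\lambda_i .
\end{equation}
The monitor runs on $M$ with accuracy $\eta$, $r=0$ and $\nu=2\kappa^2$, so that $\Gamma=(\kappa/\eps)^{O(\tau)}$. The remaining parameters are
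\[
k=\Big\lceil\frac{16\kappa^2}{\eta}\Big\rceil,\qquad
\theta=\frac{\eta^2\xi^2}{64\kappa^2\Gamma^2},\qquad
\delta=\frac{\theta\eta^2}{8\kappa^4}.
\]

Let $g_i=\mu_iu_i-\sum_jR_{ij}u_j$ be the gradient of $\Phi_\mu$ in $u_i$. For a matrix $H$ with rows $h_i$, expanding the squares gives
\begin{equation}\label{eq:expand}
\begin{split}
\Phi_\mu(U+H)-\Phi_\mu(U)={}&\sum_i\langle g_i,h_i\rangle+\frac12\sum_i\mu_i\|h_i\|^2-\frac12\tr(H^TRH)\\
&+\frac12\sum_{(i,j)\in\omega}\big(\langle u_i,h_j\rangle+\langle h_i,u_j\rangle+\langle h_i,h_j\rangle\big)^2 .
\end{split}
\end{equation}
The same identity holds for $\Phi$, with $\lambda_i$ for $\mu_i$ and $g_i-\eta\lambda_iu_i$ for $g_i$.

Call $U$ \emph{settled} if no fold-in at any vertex $i$ lowers $\Psi$ by more than $\delta d_i$.

\begin{lemma}\label{lem:settled}
If $U$ is settled then, for every $i$,
\[
\mu_i\|u_i\|^2\le d_i,\qquad \|g_i\|^2\le\eta^2\lambda_id_i,\qquad
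\langle g_i,u_i\rangle\le\eta\lambda_i\|u_i\|^2 .
\]
\end{lemma}

\begin{proof}
As a function of row $i$, and up to a constant, $\Phi_\mu$ equals $q(u)=\frac12u^TG_iu-b_i^Tu$. Here $G_i=\mu_iI+\sum_ju_ju_j^T$ and $b_i=\sum_jX_{ij}u_j$, the sums being over the neighbours of $i$. Put $u^*=G_i^{-1}b_i$ and $\|u\|_G^2=u^TG_iu$. Then
\[
g_i=G_i(u_i-u^*),\qquad q(u_i)-q(u^*)=\tfrac12\|u_i-u^*\|_G^2,\qquad q(u^*)=-\tfrac12\|u^*\|_G^2 .
\]

If $u_i\ne0$, comparison with $0$ gives $q(u_i)\le-(\theta-\delta)d_i$. So $q(u_i)\le0$ in every case. Since $q(u)\ge\frac12\mu_i\|u\|^2-\frac12d_i$, the first claim follows. In particular $\|u_j\|^2\le\kappa$ for all $j$, and so $\|G_i\|_2\le\mu_i+\kappa d_i\le2\kappa^2\lambda_i$.

Comparison with $u^*$ gives $\|u_i-u^*\|_G^2\le2(\theta+\delta)d_i$. Hence $\|g_i\|^2\le8\kappa^2\theta\lambda_id_i\le\eta^2\lambda_id_i$.

For the third claim we may assume $u_i\ne0$, and so $d_i\ge1$. The two comparisons then give $\|u_i-u^*\|_G^2\le2\delta d_i$ and $\|u^*\|_G^2\ge2(\theta-\delta)d_i$. As $\delta\le\theta/20$, the triangle inequality yields $\|u_i\|_G^2\ge\theta d_i$. Therefore
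\[
\langle g_i,u_i\rangle\le\|u_i-u^*\|_G\|u_i\|_G\le\sqrt{2\delta/\theta}\,\|u_i\|_G^2\le\eta\lambda_i\|u_i\|^2 .\qedhere
\]
\end{proof}

The monitor is only called when $U$ is settled. At such times $|R_{ij}|\le1+\kappa$, so $|e_{ij}|\le2\kappa^2$ by \eqref{eq:weights}, and $\|M\|_2\le\nu$ as required.

\begin{lemma}\label{lem:accurate}
If $U$ is settled and the monitor returns a certificate, then $U$ is $\eps$-accurate.
\end{lemma}

\begin{proof}
The list is empty because $r=0$, and the spectrum of $M$ is symmetric. So $\|M\|_2\le1+5\eta$, and Lemma~\ref{lem:lift} gives $\|\hat M\|_2\le1+5\eta+\eta/4$. With \eqref{eq:weights} and $\eta\le1/20$ we obtain
\begin{equation}\label{eq:dual}
\pm R\preceq(1+8\eta)\Lambda ,
\end{equation}
which implies (a).

For (b), write $R_0=P_\omega(X-Z)$. We have $\sum_i\langle g_i,u_i\rangle=\sum_i\mu_i\|u_i\|^2-2\langle R_0,Z\rangle$. The third claim of Lemma~\ref{lem:settled} therefore gives
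\[
\langle R_0,Z\rangle\ge\frac12\sum_i\lambda_i\|u_i\|^2\ge\|Z\|_\Lambda .
\]
By (a) and the duality of the spectral and nuclear norms, $\langle R_0,Z'\rangle\le(1+\eps)\|Z'\|_\Lambda$. Convexity of the loss now shows that
\[
\tfrac12\|P_\omega(X-Z')\|_F^2\ge\tfrac12\|R_0\|_F^2+\langle R_0,Z-Z'\rangle\ge f(Z)-(1+\eps)\|Z'\|_\Lambda .
\]

For (c), pad $U$ with zeros and put $H=U'-U$. We may assume that $U'$ minimises $\Phi$ over the rows in $S$. Comparing each such row with $0$ gives $\lambda_i\|u_i'\|^2\le d_i$, and so $\lambda_i\|h_i\|^2\le4d_i$. By Lemma~\ref{lem:settled}, $\|g_i-\eta\lambda_iu_i\|\le2\eta\sqrt{\lambda_id_i}$. Using \eqref{eq:expand} for $\Phi$, together with \eqref{eq:dual},
\[
\Phi(U')-\Phi(U)\ge-4\eta\sum_{i\in S}d_i-16\eta\sum_{i\in S}d_i=-\eps\sum_{i\in S}d_i .\qedhere
\]
\end{proof}

\subsection{Running Time}

It remains to show that a witness $y$ of size $s$ pays for itself. Form $v=K^Ty$, and set $v_i$ to zero if fewer than $\xi^2c_i$ slots of $i$ lie in the support of $y$. Call the result $v'$. The direction and step length in Algorithm~\ref{alg:main} are
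\[
x_i=v_i'/\hat\lambda_i^{1/2},\qquad t^2=\frac{\eta s}{4\kappa^2\Gamma},
\]
with $x_i=0$ at isolated vertices.

\begin{lemma}\label{lem:step}
The degrees of the vertices in the support of $x$ sum to at most $\Gamma s/\xi^2$, and the step lowers $\Psi$ by at least $\theta\Gamma s/\xi^2$.
\end{lemma}

\begin{proof}
The first claim holds because $y$ has at most $\Gamma s$ nonzeros. The Cauchy--Schwarz inequality on the slots of each discarded vertex gives $\|v-v'\|\le\xi$. Also $\|v'\|\le\|v\|\le1$ and $v_i^2\le c_i\Gamma/s$. By Lemma~\ref{lem:lift} with $\beta=2\kappa^2$,
\[
x^TRx=v'^T\hat Mv'\ge v^T\hat Mv-4\kappa^2\xi\ge y^TMy-8\kappa^2\xi\ge1+\eta/2 .
\]
From \eqref{eq:weights} we get
\[
\sum_i\mu_ix_i^2\le1,\qquad \sum_{(i,j)\in\omega}(x_i^2+x_j^2)=\sum_id_ix_i^2\le\kappa,\qquad x_i^2\le\kappa\Gamma/s .
\]
Average \eqref{eq:expand} over the $2k$ choices $H=\pm t\,xe_a^T$. The terms that are odd in $H$ cancel. Since $\|u_i\|^2\le\kappa$, the average is
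\begin{align*}
&\frac{t^2}2\bigg(\sum_i\mu_ix_i^2-x^TRx+\sum_{(i,j)\in\omega}\Big(\frac{\|x_ju_i+x_iu_j\|^2}{k}+t^2x_i^2x_j^2\Big)\bigg)\\
&\qquad\le\frac{t^2}2\Big(-\frac\eta2+\frac{2\kappa^2}k+\frac{t^2\kappa^2\Gamma}{2s}\Big)
\le-\frac{\eta t^2}8=-\frac{2\theta\Gamma s}{\xi^2}.
\end{align*}
The best choice does at least as well. By the first claim, the second term of $\Psi$ grows by at most $\theta\Gamma s/\xi^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By Lemma~\ref{lem:accurate} we need only bound the time taken by $T$ updates. The potential $\Psi$ starts at zero and is never negative. Each update arrives when $U$ is settled. A deletion does not increase $\Psi$. An insertion adds at most $\frac12(1+\kappa)^2$ to the loss, $1+\eta$ to the penalty and $2\theta$ to the last term, which is at most $2\kappa^2$ in all. Hence all moves together lower $\Psi$ by at most $2\kappa^2T$.

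A fold-in at $i$ gains more than $\delta d_i$, and a witness step gains the amount in Lemma~\ref{lem:step}. It follows that the degrees of all moved vertices, counted with multiplicity, sum to at most $2\kappa^2T/\delta$. The sizes of all witnesses sum to at most $2\kappa^2T/\theta$. Isolated vertices are moved at most twice per deletion. In particular the algorithm terminates, with one certificate per update.

We store $R$, the arrays $G_i$ and $b_i$, and a queue of the vertices at which a fold-in is available. Moving vertex $i$ affects these only at $i$, its edges and its neighbours. It costs $(d_i+1)(k\log N)^{O(1)}$ and alters $d_i$ of the numbers $e_{ij}$. Comparing the $2k$ candidate steps has a cost of the same form for each vertex in the support of $x$. By Lemma~\ref{lem:lift} and Theorem~\ref{thm:monitor}, the total time is $T(\kappa\Gamma\log N/\eps)^{O(1)}=T(\kappa/\eps)^{O(\tau)}$.
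\end{proof}

\section{Proof of Theorem \ref{thm:lower}}

By the norm of a forest we mean the spectral norm of its adjacency matrix, which equals that of its biadjacency matrix. The complete $b$-ary tree with $\ell$ levels has norm $2\sqrt b\cos(\pi/(\ell+1))$, as one sees by restricting to vectors that are constant on each level. We first show that small forests have small norm.

\begin{lemma}\label{lem:forest}
A rooted forest with at most $b$ children per vertex, and at most $(b^h-1)/(b-1)$ vertices, has norm at most $2\sqrt b\cos\alpha$, where $\alpha=\pi/(2h+2)$.
\end{lemma}

\begin{proof}
On $[0,h]$ the function
\[
\psi(u)=\frac{\sin(u\alpha)}{\sin((u+1)\alpha)}=\cos\alpha-\sin\alpha\,\cot((u+1)\alpha)
\]
is increasing and concave, with $\psi(0)=0$. For $u\ge1$ it satisfies $\psi(u-1)+1/\psi(u)=2\cos\alpha$. Let $\ell(s)=\log_b(1+(b-1)s)$. Then $\psi\circ\ell$ is concave, $\ell(0)=0$, $\ell(1)=1$, and $\ell((s-1)/b)=\ell(s)-1$.

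Let $s_v$ be the size of the subtree rooted at $v$, and put $t_v=\psi(\ell(s_v))/\sqrt b$. For each child $w$ of $v$, use $2x_vx_w\le t_wx_v^2+x_w^2/t_w$. Sum over the edges and apply Jensen's inequality, counting absent children as subtrees of size zero. The coefficient of $x_v^2$ is at most
\[
\sum_wt_w+\frac1{t_v}\le\sqrt b\,\Big(\psi(\ell(s_v)-1)+\frac1{\psi(\ell(s_v))}\Big)=2\sqrt b\cos\alpha .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Let $\lambda=2\sqrt b\cos(\pi/(4g+2))$. Then $\kappa\lambda\ge1.9\,b\ge b+1$, so on forests with at most $b$ children per vertex the penalty is $\lambda\|Z\|_*$. Consequently
\begin{equation}\label{eq:gain}
f(Z)-f(0)=\tfrac12\|P_\omega Z\|_F^2-\langle P_\omega X,Z\rangle+\lambda\|Z\|_* .
\end{equation}

In the \emph{full} state, $\omega$ is the complete $b$-ary tree with $5g+1$ levels, which alternate between rows and columns. In the \emph{cut} state we delete the edges whose upper end lies in the top $g$ levels. There are at most $2b^g$ of these. We build the full tree and then switch between the two states $b^{4g}$ times, using at most $4b^{5g}$ updates in all.

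In the cut state the nontrivial components have $4g+1$ levels, so $\|P_\omega X\|_2=\lambda$. Property (b) gives $f(Z)\le f(0)$. By \eqref{eq:gain} this forces $P_\omega Z=0$, and then $Z=0$.

In the full state, using $\sin u\ge2u/\pi$ on $[0,\pi/2]$,
\[
\frac{\|P_\omega X\|_2}{\lambda}-1\ge\cos\frac\pi{5g+2}-\cos\frac\pi{4g+2}
\ge\frac2{(4g+2)^2}-\frac2{(5g+2)^2}\ge\frac{11}{450g^2}>\eps .
\]
Take $Z'$ in (b) to be a small positive multiple of the leading rank-one term of $P_\omega X$. This shows that $f(Z)<f(0)$, and so $\langle P_\omega X,Z\rangle>\lambda\|Z\|_*$.

Let $S$ be the set of rows of $U$ that differ between the start and the end of one switch. Since $Z=0$ in the cut state, the matrix $Z$ of the full state has $Z_{ij}=0$ whenever $i,j\notin S$. Only edges meeting $S$ then contribute to $\langle P_\omega X,Z\rangle$, so these edges form a forest of norm greater than $\lambda$. That forest has at most $(b+2)|S|\le2b|S|$ vertices. By Lemma~\ref{lem:forest} with $h=2g$, it has more than $b^{2g-1}$. Each switch therefore rewrites at least $b^{2g-2}/2$ rows, and the average over all updates is at least $b^{g-2}/8$.
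\end{proof}

\end{document}
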